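# A short proof of the global convergence of the descent modified Polak–Ribière–Polyak method

Claude

*Autonomous unpublished manuscript*

In this note, we give a short proof of the theorem of Zhang, Zhou and Li that their modified Polak–Ribière–Polyak (MPRP) method with Armijo-type line search satisfies $\liminf_{k\to\infty}\|g_k\|=0$. The proof rests on one inequality for the ratio $\|d_k\|/\|g_k\|$ and needs no uniform bound on the directions or the gradients. We assume only that the objective function is continuously differentiable and bounded below, and that its gradient is Lipschitz continuous on the initial level set. Under the same assumptions, the inequality also shows that the method reaches $\|g_k\|\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations.

*Keywords:* MPRP method; Armijo-type line search; global convergence; iteration complexity.

## 1. Introduction

Conjugate gradient methods are widely used for the problem

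$$\min f(x),\qquad x\in\mathbb R^n,$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$. They move from $x_k$ to $x_{k+1}=x_k+\alpha_kd_k$, with a search direction $d_k$ and a step length $\alpha_k>0$. We use the Euclidean norm and write

$$g_k=g(x_k),\qquad s_k=\alpha_kd_k,\qquad y_k=g_{k+1}-g_k.$$

The PRP method (Polak & Ribière, 1969; Polyak, 1969) need not produce descent directions when the line search is inexact. Grippo & Lucidi (1997) obtained convergence for non-convex $f$ by designing a line search that enforces descent. Zhang, Zhou & Li (2006) instead added a third term to the direction, so that descent is automatic. Their main result, Theorem 3.2 of that paper, states that the resulting MPRP method with a backtracking line search satisfies $\liminf_{k\to\infty}\|g_k\|=0$. It assumes that the initial level set is bounded and that $g$ is Lipschitz continuous on a neighbourhood of it. Li & Zhou (2014) and Sun & Liu (2014) later obtained stronger convergence properties for the same direction with other step length rules.

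The proof of Zhang *et al.* (2006) begins by bounding the gradient on the level set. Assuming that the theorem fails, it derives an inhomogeneous recurrence for $\|d_k\|$ and sums a geometric series to bound the directions. It then treats the cases $\liminf\alpha_k>0$ and $\liminf\alpha_k=0$ separately, analysing the line search along a subsequence in the second case.

The purpose of this note is to show that these steps can be replaced by the single inequality

$$\frac{r_{k+1}}{r_k}\le K\,\frac{\|s_k\|}{\|g_k\|},\qquad\text{where } r_k=\frac{\|d_k\|}{\|g_k\|}\ge 1 \tag{1.1}$$

and $K$ is a constant. The steps $s_k$ tend to zero. So if the gradients stayed away from zero, (1.1) would force $r_k\to0$, which is impossible.

The ingredients of (1.1) are classical. The number $r_k$ is the secant of the angle $\omega_k$ between $d_k$ and $-g_k$. The closest antecedent is the inequality $\tan\omega_{k+1}\le\sec\omega_k\,\|y_k\|/\|g_k\|$, which Powell (1977) used to study the PRP method with exact line search. We also use the standard lower bound on a backtracking step, a form of which appears in the proof of Zhang *et al.* (2006). Our observation is that this lower bound absorbs the additive term in the recurrence for $r_k$. The recurrence becomes multiplicative, and nothing remains to be summed.

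Section 2 recalls the method and Section 3 proves its convergence. Section 4, which is not needed for that proof, draws a rate of convergence from (1.1).

## 2. Algorithm

The MPRP directions are $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)\,d_k-(g_{k+1}^Td_k)\,y_k}{\|g_k\|^2},\qquad k\ge0. \tag{2.1}$$

The numerator in (2.1) is orthogonal to $g_{k+1}$. Together with the Cauchy–Schwarz inequality, this gives

$$g_k^Td_k=-\|g_k\|^2\qquad\text{and}\qquad r_k:=\frac{\|d_k\|}{\|g_k\|}\ge1 \tag{2.2}$$

whenever $g_k\neq0$.

**Algorithm 2.1 (MPRP method; Zhang *et al.*, 2006)**

**Step 0:** Fix $\rho,\delta\in(0,1)$ and $x_0\in\mathbb R^n$, and set $k=0$.

**Step 1:** Stop if $g_k=0$. Otherwise form $d_k$ as above.

**Step 2:** Take as $\alpha_k$ the first number $t$ in the list $1,\rho,\rho^2,\dots$ for which

$$\varphi_k(t):=f(x_k+td_k)-f(x_k)+\delta t^2\|d_k\|^2\le0. \tag{2.3}$$

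**Step 3:** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

**Remark 2.1** Step 2 terminates because $\varphi_k(0)=0$ and $\varphi_k'(0)=-\|g_k\|^2<0$. By (2.3), every iterate lies in the level set $\Omega=\{x: f(x)\le f(x_0)\}$, and after $m$ iterations

$$\delta\sum_{k=0}^{m-1}\|s_k\|^2\le f(x_0)-f(x_m). \tag{2.4}$$

## 3. Global convergence

We work under the following conditions.

**Assumption A**

1. The function $f$ is bounded below, that is, $f_*:=\inf f>-\infty$.
2. There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

The hypotheses of Zhang *et al.* (2006) imply Assumption A, since a bounded $\Omega$ is compact and $f$ then attains its minimum. Put

$$C=\max\{1,(L+2\delta)/\rho\},\qquad K=C+2L.$$

**Lemma 3.1** *Under Assumption A, inequality (1.1) holds whenever $g_k$ and $g_{k+1}$ are non-zero.*

**Proof.** We first show that

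$$1\le C\alpha_kr_k^2. \tag{3.1}$$

If $\alpha_k=1$, this follows from $r_k\ge1$. Otherwise the trial step $\alpha_k/\rho$ was rejected, so $\varphi_k(\alpha_k/\rho)>0$. Let $\tau$ minimize $\varphi_k$ on $[0,\alpha_k/\rho]$. Since $\varphi_k(0)=0>\varphi_k'(0)$, we have $\varphi_k(\tau)<0$. Hence $x_k+\tau d_k\in\Omega$, and $\tau$ is an interior point of the interval, so $\varphi_k'(\tau)=0$. Therefore

$$\|g_k\|^2=\varphi_k'(\tau)-\varphi_k'(0)\le(L+2\delta)\,\tau\|d_k\|^2\le C\alpha_k\|d_k\|^2,$$

which is (3.1).

Now take norms in (2.1) and divide by $\|g_{k+1}\|$. Using $\|y_k\|\le L\alpha_k\|d_k\|$ and then (3.1), we obtain

$$r_{k+1}\le1+\frac{2\|y_k\|\|d_k\|}{\|g_k\|^2}\le1+2L\alpha_kr_k^2\le K\alpha_kr_k^2=Kr_k\frac{\|s_k\|}{\|g_k\|}. \qquad\square$$

**Theorem 3.2** *Under Assumption A, Algorithm 2.1 either stops at a stationary point or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

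**Proof.** Otherwise the sequence is infinite and $\inf_k\|g_k\|>0$. Since $s_k\to0$ by (2.4), Lemma 3.1 gives $r_{k+1}/r_k\to0$. Hence $r_k\to0$, contradicting $r_k\ge1$. $\square$

**Remark 3.1** The denominator in (2.1) is the usual PRP denominator, which is the one used in the proof of Lemma 3.1 of Zhang *et al.* (2006). Theorem 3.2 also holds if it is replaced by $\|g_{k+1}\|^2$. Indeed, (2.2), (2.4) and (3.1) are unchanged, and the term $2L\alpha_kr_k^2$ is multiplied by $\|g_k\|^2/\|g_{k+1}\|^2$. If $\inf_k\|g_k\|>0$, this factor tends to $1$ because $y_k\to0$, and the same contradiction follows.

## 4. Rate of convergence

The left-hand side of (1.1) telescopes under multiplication, so Lemma 3.1 also yields a quantitative form of Theorem 3.2. The device of multiplying such inequalities and comparing geometric and arithmetic means is familiar from the analysis of the BFGS method by Powell (1976).

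**Corollary 4.1** *Let Assumption A hold and let $m\ge1$. If the gradients $g_0,\dots,g_m$ generated by Algorithm 2.1 are non-zero, then*

$$\min_{0\le k<m}\|g_k\|^2\le\frac{K^2\,(f(x_0)-f_*)}{\delta\,m}.$$

*In particular, for every $\varepsilon>0$, some iterate of index $k\le\lceil K^2(f(x_0)-f_*)/(\delta\varepsilon^2)\rceil$ satisfies $\|g_k\|\le\varepsilon$.*

**Proof.** Multiplying (1.1) over $k=0,\dots,m-1$ and using $r_m\ge1=r_0$, we get

$$\prod_{k=0}^{m-1}\|g_k\|\le K^m\prod_{k=0}^{m-1}\|s_k\|.$$

The arithmetic–geometric mean inequality and (2.4) then give

$$\min_{0\le k<m}\|g_k\|^2\le K^2\Big(\prod_{k=0}^{m-1}\|s_k\|^2\Big)^{1/m}\le\frac{K^2}{m}\sum_{k=0}^{m-1}\|s_k\|^2\le\frac{K^2\,(f(x_0)-f_*)}{\delta\,m}.$$

For the last assertion, let $m$ be the stated ceiling. Either the algorithm stops with a zero gradient at an index $k\le m$, or the bound just proved applies. $\square$

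Corollary 4.1 counts iterations, not function evaluations. The complexity bounds of Chan-Renous-Legoubin & Royer (2022) and Mohammad *et al.* (2026) for other conjugate gradient methods rely on restart tests that control the direction. Algorithm 2.1 has no such test, and we are not aware of an earlier bound of this kind for it.
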